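\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pro}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vt}{\vartheta}
\newcommand{\eps}{\varepsilon}
\newcommand{\Idet}{\mathcal{I}^{\mathrm{det}}}
\newcommand{\Ifb}{\mathcal{I}^{\mathrm{fb}}}
\newcommand{\Jfb}{\mathcal{J}^{\mathrm{fb}}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\tr}{tr}

\title{Optimal Deterministic and Feedback Inputs for the\\ Mixed Fractional Ornstein--Uhlenbeck Process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

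\begin{abstract}
We find the largest Fisher information rate for the drift $\vt$ of a mixed fractional Ornstein--Uhlenbeck process over all causal inputs of bounded mean power. We construct an adaptive input under which the maximum likelihood estimator attains this rate, and show that it is asymptotically minimax among all designs and estimators. For every $\vt$ and every Hurst index $H$, the rate at unit power is strictly larger than the value $1/(2\vt)+1/\vt^2$ that Cai and Zhang gave as the optimum over deterministic inputs. We also solve the deterministic problem and correct that value: it is the deterministic optimum if and only if $H<1/4$ and $\vt$ does not exceed an explicit threshold.

\medskip
\noindent\emph{Keywords:} mixed fractional Brownian motion, fundamental martingale, optimal input, feedback, minimax efficiency.
\end{abstract}

\section{Introduction}

Estimating the drift of a continuously observed Ornstein--Uhlenbeck process is a classical problem \cite{Kut}. The maximum likelihood estimator (MLE) was analysed for fractional noise in \cite{KLB,BCS} and for mixed fractional noise in \cite{CK,Maru}. Recent work on the mixed model treats local asymptotic normality with an unknown Hurst index \cite{CZ25,CSZ}. Here we ask how much accuracy can be gained by acting on the system.

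The observed process is
\begin{equation}\label{model}
dX_t=-\vt X_t\,dt+u_t\,dt+d\xi_t,\qquad t\in[0,T],\quad X_0=0,
\end{equation}
where $\vt>0$ is unknown and the input $u$ is chosen by the statistician. The noise $\xi=W+B^H$ is the sum of a standard Brownian motion and an independent fractional Brownian motion with known index $H\in(0,1)$, $H\ne1/2$.

Input design under an energy constraint was studied for white observation noise by Ovseevich, Khasminskii and Chow \cite{OKC}, and for fractional noise by Brouste, Kleptsyna and Popier \cite{BKP} and Brouste and Cai \cite{BC}. The closest work to ours is that of Cai and Zhang \cite{CZ}, who treat \eqref{model} with deterministic inputs. Feedback designs are well known in discrete-time system identification; see \cite{GBHS,PT}. Ng, Goodwin and S\"oderstr\"om \cite{NGS} showed that feedback is not needed under an input power constraint when the plant and the noise filter have no common parameter. In \eqref{model}, however, $\vt$ enters both.

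Write $\mathcal J_T(\vt)$ for the largest Fisher information over deterministic inputs of energy at most $\gamma T$, with energy measured as in \cite{CZ}. Write $\Jfb_T(\vt)$ for the same quantity when the input may depend on the observed past. For $\gamma=1$, Theorems 2.2 and 2.3 of \cite{CZ} (we refer to the arXiv version) state that
\begin{equation}\label{old}
\lim_{T\to\infty}\frac{\mathcal J_T(\vt)}T=\frac1{2\vt}+\frac1{\vt^2},
\end{equation}
that an input not depending on $\vt$ is optimal, and that the MLE attains this information. We obtain the following results.
\begin{itemize}
\item We compute $\lim\mathcal J_T(\vt)/T$ (Theorem \ref{t:det}). Formula \eqref{old} holds only when $H<1/4$ and $\vt$ is at most an explicit threshold. In all other cases the limit is larger and depends on $H$, and the optimal input is an initial burst whose shape depends on $\vt$.
\item We compute $\lim\Jfb_T(\vt)/T$, which is always strictly larger again (Theorem \ref{t:fb}).
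\item We give one design, not depending on $\vt$, for which
\begin{equation}\label{eff}
\sup_{\vt\in\K}\big|\Jfb_T(\vt)\,\E_\vt(\hat\vt_T-\vt)^2-1\big|\longrightarrow0
\end{equation}
on every compact $\K\subset(0,\infty)$, where $\hat\vt_T$ is the MLE. No design and estimator do better in the minimax sense (Theorem \ref{t:mle}).
\item If initial bursts are forbidden, the constant in \eqref{old} is the deterministic optimum, and feedback still improves on it (Theorem \ref{t:diffuse}).
\end{itemize}

Mixed fractional Brownian motion was introduced by Cheridito \cite{Cher}. We use its innovation representation, due to Cai, Chigansky and Kleptsyna \cite{CCK}, and a kernel formula from \cite{CK}. The reduction of the deterministic problem to an operator norm follows \cite{BKP,BC,CZ}. We evaluate the norm by the Hardy space method of prediction theory \cite{DM}. The feedback bound adapts the completion of squares of linear-quadratic control, which for Brownian noise is a routine computation. Tuning the input with a preliminary estimate is also a standard idea; see \cite{OKC}.

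Section 2 states the results and Section 3 proves them. The lemmas are collected in the Appendix.

\section{Main Results}

\subsection{Transformation of the model}

We recall from \cite[Theorem 2.4 and Corollary 2.9]{CCK} (see also \cite[Section 1.3]{CK}) that, for every $H$, $M_t=\E(W_t\mid\mathcal F^\xi_t)$ is a continuous Gaussian martingale with the same filtration as $\xi$. There are deterministic kernels $g,\tilde g$ such that
\begin{equation}\label{canon}
M_t=\int_0^tg(s,t)\,d\xi_s,\qquad \xi_t=\int_0^t\tilde g(s,t)\,dM_s,\qquad \langle M\rangle_t=\int_0^tg(s,t)\,ds .
\end{equation}
The measure $m(dt)=d\langle M\rangle_t$ has a positive density, which we denote by $1/\psi(t)$. Let $\LL_T=L^2([0,T],m)$, with product $(\cdot,\cdot)_T$ and norm $\|\cdot\|_T$. We drop the index when $T=\infty$, and embed $\LL_T$ in $\LL$ by extending functions by zero. Put
\[
(\Lambda u)(t)=\frac{d}{d\langle M\rangle_t}\int_0^tg(s,t)u(s)\,ds,\qquad \psi(s,t)=\frac{\psi(s)+\psi(t)}2 .
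\]
Lemma 2.1 of \cite{CK} gives $(\Lambda\xi)(t)=\int_0^t\psi(s,t)\,dM_s$.

As in \cite{CZ}, set $Z_t=\int_0^tg(s,t)\,dX_s$, $Q=\Lambda X$ and $v=\Lambda u$. Observing $X$ is equivalent to observing $Z$, and \eqref{model} becomes
\begin{equation}\label{Z}
dZ_t=(v_t-\vt Q_t)\,m(dt)+dM_t,\qquad Q_t=\int_0^t\psi(s,t)\,dZ_s .
\end{equation}
Inputs are parametrized by $v$, which we call the \emph{transform} of $u$. The integrated input in \eqref{model} is recovered from
\begin{equation}\label{uv}
\int_0^tu_s\,ds=\int_0^t\tilde g(s,t)v_s\,m(ds).
\end{equation}

\subsection{Likelihood function and Fisher information}

Fix a power $\gamma>0$. A \emph{design} is a progressively measurable functional $v$ of $Z$. It is \emph{admissible at} $\vt$ if \eqref{Z} has a weak solution with $\|Q\|_T<\infty$ a.s.\ and
\[
\E_\vt\|v\|_T^2\le\gamma T .
\]
Let $\mathcal V_T$ be the set of deterministic admissible designs. For $\gamma=1$ this is the class used in \cite{CZ}.

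By Girsanov's theorem for processes of diffusion type \cite[Chapter 7]{LS}, the law of $Z$ has a density with respect to the law of $M$. The density vanishes where $\|v\|_T=\infty$, and elsewhere equals
\begin{equation}\label{lik}
\mathcal L(\vt,Z)=\exp\Big(\int_0^T(v_t-\vt Q_t)\,dZ_t-\tfrac12\|v-\vt Q\|_T^2\Big).
\end{equation}
The score is $-\int_0^TQ\,dM$, so the Fisher information is $\mathcal I_T(\vt,v)=\E_\vt\|Q\|_T^2$. Its supremum over $\mathcal V_T$ is $\mathcal J_T(\vt)$, and its supremum over all designs admissible at $\vt$ is $\Jfb_T(\vt)$. The maximizer of \eqref{lik} over $\R$ is
\begin{equation}\label{mle}
\hat\vt_T=\frac{(v,Q)_T-\int_0^TQ\,dZ}{\|Q\|_T^2}=\vt-\frac{\int_0^TQ\,dM}{\|Q\|_T^2}.
\end{equation}

\subsection{Optimal deterministic input}

The noise has spectral density $f(\lambda)=1+c_H|\lambda|^{1-2H}$, where $c_H=\Gamma(2H+1)\sin\pi H$. For $\beta>0$, its arithmetic and geometric means under the Cauchy law of scale $\beta$ are
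\[
A(\beta)=\frac\beta\pi\int_\R\frac{f(\lambda)\,d\lambda}{\beta^2+\lambda^2}=1+\Gamma(2H+1)\beta^{1-2H},\qquad
D(\beta)=\exp\Big(\frac\beta\pi\int_\R\frac{\log f(\lambda)\,d\lambda}{\beta^2+\lambda^2}\Big).
\]
Jensen's inequality gives $A>D$. Define
\[
\Theta(\beta)=\beta\,\frac{A(\beta)+D(\beta)}{A(\beta)-D(\beta)},\qquad
\vt_H=\begin{cases}c_H^{-1/(1-2H)}\sin\dfrac{2\pi H}{1-2H},&H<1/4,\\[1mm]0,&H\ge1/4.\end{cases}
\]
By Lemma \ref{l:norm}, $\Theta$ is an increasing homeomorphism of $(0,\infty)$ onto $(\vt_H,\infty)$. Set
\[
\beta_*(\vt)=\Theta^{-1}(\vt)\quad\text{if }\vt>\vt_H,\qquad \beta_*(\vt)=0\quad\text{otherwise}.
\]
Then $\beta_*$ is continuous and $\beta_*(\vt)<\vt$. For $0<\beta<\vt$ consider the locally integrable inputs
\begin{equation}\label{burst}
\varrho_\beta(t)=H(2H-1)\int_0^\infty e^{-\beta s}(t+s)^{2H-2}ds,\qquad
u_{\vt,\beta}(t)=\varrho_\beta(t)+(\vt-\beta)\int_0^te^{-\beta(t-s)}\varrho_\beta(s)\,ds .
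\end{equation}
Let $r_\beta$ and $w_{\vt,\beta}$ be their transforms in the sense of \eqref{uv}. By Lemma \ref{l:key}, these are nonzero elements of $\LL$.

\begin{thm}\label{t:det}
Uniformly for $\vt$ in compact subsets of $(0,\infty)$,
\[
\lim_{T\to\infty}\frac{\mathcal J_T(\vt)}T=\Idet(\vt):=\frac1{2\vt}+\frac{\gamma}{\vt^2-\beta_*(\vt)^2}.
\]
In particular, for $\gamma=1$, \eqref{old} holds if and only if $H<1/4$ and $\vt\le\vt_H$.

If $\vt>\vt_H$, a family $v^T\in\mathcal V_T$ satisfies $\mathcal I_T(\vt,v^T)/T\to\Idet(\vt)$ if and only if
\begin{equation}\label{shape}
\min_\pm\Big\|\frac{v^T}{\sqrt{\gamma T}}\pm\frac{w_{\vt,\beta_*}}{\|w_{\vt,\beta_*}\|}\Big\|\longrightarrow0 .
\end{equation}
No family has this property at two different points of $(\vt_H,\infty)$.
\end{thm}

\begin{remark}
The upper bound in \cite[Lemma 4.1]{CZ} rests on the assertion, made there without proof, that a certain determinant has a positive leading coefficient on a whole range of parameters. Lemma \ref{l:norm} shows that the resulting bound fails for $\vt>\vt_H$.

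The difference can be large. For $H>1/2$ we have $A(\beta)/D(\beta)\to1/\sin\pi H$ as $\beta\to0$. Hence the ratio of $\Idet(\vt)$ to $1/(2\vt)+\gamma/\vt^2$ tends, as $\vt\to0$, to
\[
\frac1{1-\delta_H^2},\qquad \delta_H=\frac{1-\sin\pi H}{1+\sin\pi H},
\]
which is unbounded as $H\to1$. The constant $\delta_H$ already appears in the large deviation results of Bercu, Coutin and Savy \cite{BCS} for the uncontrolled, purely fractional process.
\end{remark}

\subsection{Optimal feedback input}

The equation $(\vt-\beta)^2=2\gamma\beta$ has the root
$\beta_\gamma(\vt)=\vt+\gamma-\sqrt{\gamma^2+2\gamma\vt}$ in $(0,\vt)$. Put
\begin{equation}\label{bkx}
b=b(\vt)=\max\{\beta_*(\vt),\beta_\gamma(\vt)\},\qquad k=k(\vt)=\vt-b,\qquad
x_\vt=\Big(\gamma-\frac{k^2}{2b}\Big)^{1/2}\frac{r_b}{\|w_{\vt,b}\|}.
\end{equation}
The square root is real because $\beta_\gamma\le b<\vt$, and $x_\vt=0$ when $b=\beta_\gamma$.

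\begin{thm}\label{t:fb}
Uniformly for $\vt$ in compact subsets of $(0,\infty)$,
\[
\lim_{T\to\infty}\frac{\Jfb_T(\vt)}T=\Ifb(\vt):=\frac1{\vt+b(\vt)}+\frac\gamma{\vt^2-b(\vt)^2}.
\]
For all $H$, $\vt$ and $\gamma$ we have $\Ifb(\vt)>\Idet(\vt)\ge\frac1{2\vt}+\frac\gamma{\vt^2}$.
\end{thm}

The rule behind this value is $v=kQ+\sqrt T\,x_\vt$. In the original variables it is the positive feedback $u_t=kX_t$, plus a multiple of $\sqrt T\varrho_b(t)$ when $\beta_*>\beta_\gamma$.

\subsection{Asymptotic normality and efficiency of the MLE}

That rule depends on $\vt$. For $T>1$ we replace it by the following \emph{adaptive design}, with $\eps=T^{-1/8}$.
\begin{enumerate}
\item On $[0,\eps]$ take $v_t=\sqrt{\gamma T}$. By \eqref{canon}, this means $u_t=\sqrt{\gamma T}$.
\item Compute $\tilde\vt=(\eps\sqrt{\gamma T}-X_\eps)/\int_0^\eps X_s\,ds$. If this is not a number in $(0,\infty)$, set $\tilde\vt=1$.
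\item For $t>\eps$ take $v_t=k(\tilde\vt)Q_t+\sqrt T\,x_{\tilde\vt}(t)$, up to the first time $\tau$ at which $\|v\|_\tau^2=\gamma T$. After $\tau$ take $v_t=0$.
\end{enumerate}
The first step uses energy $\gamma T\langle M\rangle_\eps\le\gamma T\eps$. Thus $\|v\|_T^2\le\gamma T$ on every path, and by Girsanov's theorem the design is admissible at every $\vt$.

\begin{thm}\label{t:mle}
Let $\K\subset(0,\infty)$ be a compact interval of positive length, and let $\eta_\vt\sim\mathcal N(0,1/\Ifb(\vt))$. Under the adaptive design, for every continuous $\varphi$ of at most polynomial growth,
\begin{equation}\label{clt}
\lim_{T\to\infty}\sup_{\vt\in\K}\Big|\E_\vt\,\varphi\big(\sqrt T(\hat\vt_T-\vt)\big)-\E\,\varphi(\eta_\vt)\Big|=0 .
\end{equation}
In particular the MLE is uniformly consistent and satisfies \eqref{eff}. Moreover,
\begin{equation}\label{minimax}
\lim_{T\to\infty}\ \inf_{v,\bar\vt_T}\ \sup_{\vt\in\K}\ T\,\Ifb(\vt)\,\E_\vt(\bar\vt_T-\vt)^2=1,
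\end{equation}
where the infimum is over all designs admissible at every point of $\K$ and all estimators.
\end{thm}

\subsection{Inputs without an initial burst}

One may wish to exclude inputs that spend a fixed share of the energy in bounded time. Call a family $v^T$ of designs admissible at $\vt$ \emph{diffuse} if $\E_\vt\|v^T\|_L^2=o(T)$ for every fixed $L$. The input $v=\sqrt\psi$ of \cite{CZ} is diffuse.

\begin{thm}\label{t:diffuse}
The maximum of $\limsup_T\mathcal I_T(\vt,v^T)/T$ over deterministic diffuse families is $\frac1{2\vt}+\frac\gamma{\vt^2}$. Over all diffuse families it is the strictly larger number
\begin{equation}\label{univ}
\frac1{2\beta_\gamma(\vt)}=\frac1{2\vt}+\frac{\gamma+\sqrt{\gamma^2+2\gamma\vt}}{2\vt^2}.
\end{equation}
The latter is attained at every $\vt$ by the adaptive design with $k=\vt-\beta_\gamma$ and $x_\vt=0$. For this design, \eqref{clt} holds with $\eta_\vt\sim\mathcal N(0,2\beta_\gamma(\vt))$.
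\end{thm}

For $\vt=\gamma=1$, \eqref{univ} equals $1+\sqrt3/2\approx1.87$, against $1.5$ in \eqref{old}.

\section{Proofs of Main Results}

Let $(Vx)(t)=\int_0^t\psi(s,t)x(s)\,m(ds)$ and $G_\beta=V(I+\beta V)^{-1}$ for $\beta>0$. Their basic properties are in Lemma \ref{l:G}. The symbol $\|G_\beta\|$ denotes the operator norm on $\LL$.

For a Hilbert--Schmidt operator $B$ on $\LL_T$ with kernel $B(t,s)$, write $B\dot M$ for the Gaussian element $t\mapsto\int_0^TB(t,s)\,dM_s$ of $\LL_T$. Then $\E\|B\dot M\|_T^2=\|B\|_{\HS}^2$, and $B'(B\dot M)=(B'B)\dot M$ for bounded $B'$. Put $N^\beta=G_\beta\dot M$.

Equation \eqref{Z} says that $(I+\vt V)Q=Vv+V\dot M$. Equivalently, for any $\beta>0$,
\begin{equation}\label{Qrep}
Q=N^\beta+G_\beta\big(v-(\vt-\beta)Q\big);\qquad\text{in particular}\quad Q=N^\vt+G_\vt v .
\end{equation}

\subsection{Proof of Theorem \ref{t:det}}

For deterministic $v$, \eqref{Qrep} and \eqref{noise} give
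\begin{equation}\label{split}
\mathcal I_T(\vt,v)=\frac T{2\vt}+\|G_\vt v\|_T^2+O(1).
\end{equation}
The norm of $G_\vt$ on $\LL_T$ increases to $\|G_\vt\|$. These norms are continuous in $\vt$, so the convergence is locally uniform by Dini's theorem. The formula for $\Idet$ now follows from Lemma \ref{l:norm}.

Let $\vt>\vt_H$ and $\beta=\beta_*(\vt)$. The equation $\Theta(\beta)=\vt$ means that $(\vt-\beta)\|r_\beta\|^2=D(\beta)$. Hence \eqref{key} reads
\begin{equation}\label{dist}
\|w\|^2-\frac{\|G_\vt w\|^2}{\|G_\vt\|^2}=\operatorname{dist}(x,\R r_\beta)^2,\qquad w=x+(\vt-\beta)G_\beta x .
\end{equation}
Put $w_T=v^T/\sqrt{\gamma T}$, so that $\|w_T\|\le1$. By \eqref{split}, the family is optimal exactly when $\|G_\vt w_T\|_T\to\|G_\vt\|$. In that case $\|w_T\|\to1$, and the left side of \eqref{dist} at $w=w_T$ tends to zero. The bounded map $x\mapsto w$ sends $r_\beta$ to $w_{\vt,\beta}$, so \eqref{shape} follows. Conversely, \eqref{dist} shows that $G_\vt$ attains its norm at $w_{\vt,\beta}$, so \eqref{shape} implies optimality.

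Suppose that a family is optimal at $\vt_1,\vt_2>\vt_H$, and put $\beta_j=\beta_*(\vt_j)$. By \eqref{shape}, $u_{\vt_1,\beta_1}=c\,u_{\vt_2,\beta_2}$ for some constant $c$. Let $\kappa(t)=H(2H-1)t^{2H-2}$ and $\partial=d/dt$. From \eqref{burst}, on $(0,\infty)$,
\[
(\beta-\partial)\varrho_\beta=\kappa,\qquad(\beta+\partial)u_{\vt,\beta}=(\vt+\partial)\varrho_\beta,\qquad\text{so}\quad(\beta^2-\partial^2)u_{\vt,\beta}=(\vt+\partial)\kappa .
\]
Therefore $(\beta_2^2-\partial^2)(\vt_1+\partial)\kappa=c\,(\beta_1^2-\partial^2)(\vt_2+\partial)\kappa$. The functions $\kappa,\kappa',\kappa'',\kappa'''$ are linearly independent. The coefficients of $\kappa'''$ give $c=1$, and those of $\kappa''$ then give $\vt_1=\vt_2$. \qed

\subsection{Proof of Theorem \ref{t:fb}}

The inequalities between the constants follow from $0\le\beta_*\le b<\vt$. All estimates below are uniform for $\vt$ in a compact set.

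\medskip\noindent\emph{Step 1: upper bound.} Let $v$ be admissible at $\vt$ and let $0<\beta<\vt$. In this step $k=\vt-\beta$, and operators act on $\LL_T$. Put
\[
x=v-kQ,\qquad w=x+kG_\beta x .
\]
By \eqref{Qrep}, $Q=N^\beta+G_\beta x$ and $v=kN^\beta+w$. By \eqref{resolvent}, $G_\beta x=G_\vt w$. Expanding the squares and using $\vt^2-\beta^2=k(k+2\beta)$, we obtain
\begin{equation}\label{square}
\|v\|_T^2-(\vt^2-\beta^2)\|Q\|_T^2=-2k\beta\|N^\beta\|_T^2+2k\,(N^\beta,x-2\beta G_\beta x)_T+\Delta,
\end{equation}
where $\Delta=\|w\|_T^2-(\vt^2-\beta^2)\|G_\vt w\|_T^2$.

With the operator $R_\beta=G_\beta+G_\beta^*-2\beta G_\beta^*G_\beta$ of Lemma \ref{l:G},
\[
(N^\beta,x-2\beta G_\beta x)_T=(R_\beta\dot M,x)_T-(G_\beta^*\dot M,x)_T .
\]
We have $\E_\vt\|x\|_T^2=O(T)$, by admissibility and $Q=N^\vt+G_\vt v$. Since $\|R_\beta\|_{\HS}=O(1)$, the first term has expectation $O(\sqrt T)$. The second has expectation zero, because $x$ is adapted while $(G_\beta^*\dot M)(t)=\int_t^TG_\beta(s,t)\,dM_s$ involves only increments after time $t$.

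Taking expectations in \eqref{square} and using \eqref{noise}, we get, uniformly in $v$,
\begin{equation}\label{upper}
(\vt^2-\beta^2)\,\mathcal I_T(\vt,v)\le(\gamma+\vt-\beta)T-\E_\vt\Delta+O(\sqrt T).
\end{equation}
If $\beta\ge\beta_*$, then $\Delta\ge0$ by Lemma \ref{l:norm}. The choice $\beta=b(\vt)$ yields
\[
\Jfb_T(\vt)\le T\,\Ifb(\vt)+O(\sqrt T).
\]

\noindent\emph{Step 2: the rule with known parameter.} From now on $b$, $k$ and $x=x_\vt$ are as in \eqref{bkx}. By Lemmas \ref{l:G} and \ref{l:key}, they depend continuously on $\vt$, and so does $G_bx$. In particular $x$ and $G_bx$ range over compact subsets of $\LL$. Define
\[
Q^\circ=N^b+\sqrt T\,G_bx,\qquad v^\circ=kQ^\circ+\sqrt T\,x .
\]
By \eqref{noise}, in probability,
\[
\frac{\|v^\circ\|_T^2}T\to\frac{k^2}{2b}+\|x+kG_bx\|^2=\gamma,\qquad
\frac{\|Q^\circ\|_T^2}T\to\frac1{2b}+\|G_bx\|^2 .
\]
Either $x=0$, or $b=\beta_*$ and $x\in\R r_b$, in which case \eqref{dist} applies. In both cases $(\vt^2-b^2)\|G_bx\|^2=\|x+kG_bx\|^2=\gamma-k^2/(2b)$. The second limit is therefore
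\[
\frac1{2b}-\frac{k}{2b(\vt+b)}+\frac\gamma{\vt^2-b^2}=\Ifb(\vt).
\]

\noindent\emph{Step 3: the adaptive design.} Let $(v,Q)$ correspond to the adaptive design, and build $(v^\circ,Q^\circ)$ from the same martingale $M$. By \eqref{model}, the ratio defining $\tilde\vt$ equals $\vt-\xi_\eps/\int_0^\eps X_s\,ds$, and
\[
\int_0^\eps X_s\,ds=\sqrt{\gamma T}\,\eps^2\big(\tfrac12+o(1)\big)+O_{\Pro}(1).
\]
Since $\sqrt T\eps^2\to\infty$, we have $\tilde\vt\to\vt$ in probability. Hence $\tilde k=k(\tilde\vt)\to k$, and $\tilde x=x_{\tilde\vt}\to x$ in $\LL$, in probability.

Let $(v',Q')$ be the pair obtained without stopping at $\tau$:
\[
Q'=N^\vt+G_\vt v',\qquad v'=\sqrt{\gamma T}\,\one_{[0,\eps]}+(\tilde kQ'+\sqrt T\tilde x)\one_{(\eps,T]} .
\]
On each path this linear Volterra equation has a unique solution in $\LL_T$, and $v=v'\one_{[0,\tau]}$. Consider
\[
d:=v'-kQ'-\sqrt Tx=(\sqrt{\gamma T}-kQ'-\sqrt Tx)\one_{[0,\eps]}+\big((\tilde k-k)Q'+\sqrt T(\tilde x-x)\big)\one_{(\eps,T]} .
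\]
We have $\|v'\|_\eps\le\sqrt{\gamma T\eps}$, $\|x\|_\eps\to0$ and $\|Q'\|_\eps\le\|N^\vt\|_1+\|G_\vt\|\sqrt{\gamma T\eps}$. It follows that
\[
\|d\|_T\le o_{\Pro}(\sqrt T)+o_{\Pro}(1)\|Q'\|_T .
\]
By \eqref{Qrep}, $Q'-Q^\circ=G_bd$, and so $v'-v^\circ=d+kG_bd$. In particular $\|Q'\|_T\le O_{\Pro}(\sqrt T)+\|G_b\|\,\|d\|_T$. Substituting this in the last display gives $\|d\|_T=o_{\Pro}(\sqrt T)$. Thus $(v',Q')$ has the limits found in Step 2.

The effect of stopping is negligible, because
\[
\|v-v'\|_T^2=(\|v'\|_T^2-\gamma T)^+=o_{\Pro}(T),\qquad Q-Q'=G_\vt(v-v').
\]
We have proved that, uniformly on compact sets,
\begin{equation}\label{lln}
\|v-v^\circ\|_T=o_{\Pro}(\sqrt T),\qquad \|Q\|_T^2/T\longrightarrow\Ifb(\vt)\quad\text{in probability}.
\end{equation}
By Lemma \ref{l:mom}, the expectation of $\|Q\|_T^2/T$ converges uniformly as well. This matches the bound of Step 1. \qed

\subsection{Proof of Theorem \ref{t:mle}}

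Take any $T_n\to\infty$ and $\vt_n\to\vt$ in $\K$. By \eqref{mle}, \eqref{lln} and the central limit theorem for stochastic integrals \cite[Theorem 1.19]{Kut}, $\sqrt{T_n}(\hat\vt_{T_n}-\vt_n)$ converges in law to $\eta_\vt$ under $\Pro_{\vt_n}$. The Cauchy--Schwarz and Burkholder--Davis--Gundy inequalities give
\[
\Big(\E_\vt\big|\sqrt T(\hat\vt_T-\vt)\big|^p\Big)^2\le C_p\,\E_\vt\Big(\frac{\|Q\|_T^2}T\Big)^{p}\ \E_\vt\Big(\frac{\|Q\|_T^2}T\Big)^{-2p}.
\]
By Lemma \ref{l:mom}, for every $p>0$ the right side is bounded on $\K$ for large $T$. This proves \eqref{clt}. Together with Theorem \ref{t:fb}, it gives \eqref{eff} and the upper bound in \eqref{minimax}.

For the lower bound, let $\K'\subset\K$ be an interval of length $2\delta$. Put on it the squared-cosine prior, whose Fisher information is $\pi^2/\delta^2$. For any design admissible on $\K$, the density \eqref{lik} is smooth in $\vt$, its support does not depend on $\vt$, and the score is centred with variance at most $\Jfb_T(\vt)$. The van Trees inequality \cite{GL} gives, for every estimator,
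\[
\sup_{\vt\in\K'}\E_\vt(\bar\vt_T-\vt)^2\ge\Big(\sup_{\K'}\Jfb_T+\pi^2/\delta^2\Big)^{-1}.
\]
By Theorem \ref{t:fb}, the lower limit in \eqref{minimax} is at least $\min_{\K'}\Ifb/\max_{\K'}\Ifb$. This ratio tends to $1$ as $\delta\to0$. \qed

\subsection{Proof of Theorem \ref{t:diffuse}}

Fix any $\beta\in(0,\vt)$, and put $k=\vt-\beta$ and $y=(I-kG_\vt^*)r_\beta\in\LL$. Since $(I+kG_\beta)^{-1}=I-kG_\vt$, identity \eqref{key} implies
\begin{equation}\label{weak}
\|w\|_T^2-(\vt^2-\beta^2)\|G_\vt w\|_T^2\ge-\frac k{D(\beta)}(w,y)_T^2,\qquad w\in\LL_T .
\end{equation}
For every $L<T$,
\[
\E_\vt(v^T,y)_T^2\le2\|y\|^2\,\E_\vt\|v^T\|_L^2+2\gamma T\,\|y\one_{(L,\infty)}\|^2 .
\]
For a diffuse family, letting $T\to\infty$ and then $L\to\infty$ shows that $\E_\vt(v^T,y)_T^2=o(T)$.

Apply \eqref{weak} to $w=v^T-kN^\beta$. By \eqref{noise} we obtain $\E_\vt\Delta\ge-o(T)$ in \eqref{upper}. For $\beta=\beta_\gamma$, \eqref{upper} then gives the upper bound $(\gamma+k)/(\vt^2-\beta^2)=1/(2\beta_\gamma)$.

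Steps 2 and 3 and the proof of \eqref{clt} apply unchanged with $b=\beta_\gamma$ and $x=0$, and give the limit $1/(2\beta_\gamma)$. The resulting design is diffuse. Indeed $v^\circ=kN^b$, so by \eqref{lln} the variable $\|v\|_L^2/T$, which is at most $\gamma$, tends to zero in probability.

For a deterministic diffuse family, \eqref{weak} with $w=v^T$ gives $(\vt^2-\beta^2)\|G_\vt v^T\|_T^2\le\gamma T+o(T)$. Using \eqref{split} and letting $\beta\to0$, we obtain the bound $1/(2\vt)+\gamma/\vt^2$.

To attain it, take $\omega\in C_c^\infty(0,1)$ with $\int\omega=1$, and set $\omega_T(t)=\omega(t/T)$. By \eqref{dual} and Lemma \ref{l:G},
\[
G_\vt\Lambda(\omega_T'+\vt\omega_T)=\Lambda\omega_T,\qquad \|\Lambda\omega_T'\|_T=O(T^{-1/2}).
\]
Taking $h=\one_{[0,T]}$ in \eqref{dual} gives $\|\Lambda\omega_T\|_T\ge T/\sqrt{T+T^{2H}}\to\infty$. Let $v^T$ be the multiple of $\Lambda(\omega_T'+\vt\omega_T)$ with energy $\gamma T$. Then $\|G_\vt v^T\|_T^2/T\to\gamma/\vt^2$, and $v^T$ vanishes on $[0,L]$ for large $T$. \qed

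\section{Appendix}

Write $\hat h(z)=\int e^{-zt}h(t)\,dt$. Let $\HH$ be the completion of the real step functions on $[0,\infty)$ in the norm
\[
|h|_f^2=\E\Big(\int h\,d\xi\Big)^2=\frac1{2\pi}\int_\R|\hat h(i\lambda)|^2f(\lambda)\,d\lambda,
\]
and let $\HH_T$ be the closed span of the functions $\one_{[0,t]}$, $t\le T$. Since $f\ge1$, we have $\HH\subset L^2(\R_+)$ and $\|h\|_{L^2}\le|h|_f$.

By \eqref{canon}, the relation $\int h\,d\xi=\int Uh\,dM$ defines a unitary map $U:\HH\to\LL$ with $U\HH_T=\LL_T$. It sends $g(\cdot,t)$ to $\one_{[0,t]}$, and $\one_{[0,t]}$ to $\tilde g(\cdot,t)$, both kernels being extended by zero.

For $u\in L^2[0,T]$, the functional $h\mapsto\int hu\,dt$ on $\HH_T$ has norm at most $\|u\|_{L^2}$. Testing it on $h=g(\cdot,t)$ identifies its Riesz representative:
\begin{equation}\label{dual}
\int_0^Thu\,dt=(Uh,\Lambda u)_T\quad(h\in\HH_T),\qquad\|\Lambda u\|_T\le\|u\|_{L^2[0,T]} .
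\end{equation}

\begin{lem}\label{l:G}
{\rm(a)} $V$ and $G_\beta$ are Hilbert--Schmidt Volterra operators on each $\LL_T$. The operator $G_\beta$ is bounded on $\LL$ and norm continuous in $\beta>0$. It satisfies $G_\beta^*U=US_\beta$, where $(S_\beta h)(s)=\int_s^\infty e^{-\beta(t-s)}h(t)\,dt$, and
\begin{equation}\label{resolvent}
G_\beta-G_\vt=(\vt-\beta)G_\vt G_\beta .
\end{equation}
{\rm(b)} Let $R_\beta=G_\beta+G_\beta^*-2\beta G_\beta^*G_\beta$, computed on $\LL_T$. Locally uniformly in $\beta$, we have $\|R_\beta\|_{\HS}=O(1)$ and, for deterministic $y$,
\begin{equation}\label{noise}
\E\|N^\beta\|_T^2=\frac T{2\beta}+O(1),\qquad\operatorname{Var}\|N^\beta\|_T^2=O(T),\qquad\E(N^\beta,y)_T^2\le\|G_\beta\|^2\|y\|_T^2 .
\end{equation}
\end{lem}

\begin{proof}
(a) By \cite[Lemma 2.1]{CK} and \eqref{dual},
\[
\|V\|_{\HS}^2=\E\|\Lambda\xi\|_T^2\le\int_0^T\E\xi_t^2\,dt<\infty .
\]
A Hilbert--Schmidt Volterra operator is quasinilpotent, so $G_\beta$ exists and is of the same type.

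For $h\in\HH_T$ let $Jh=\int_0^Th(t)\one_{[0,t]}\,dt\in\HH_T$, that is, $(Jh)(s)=\int_s^Th$. Then
\[
\int Jh\,d\xi=\int_0^Th(t)\xi_t\,dt=(Uh,V\dot M)_T=\int V^*Uh\,dM,
\]
so $V^*U=UJ$. By duality, for every $a\in\LL_T$, $\Lambda$ maps the path $t\mapsto\int_0^t\tilde g(s,t)a(s)\,m(ds)$ to $Va$. This also justifies \eqref{Z} path by path for random inputs.

The function $y=U^{-1}G_\beta^*Uh$ solves $y+\beta Jy=Jh$ in $L^2[0,T]$. The unique solution is $y=S_\beta h$, and
\begin{equation}\label{Shat}
\widehat{S_\beta h}(z)=\frac{\hat h(z)-\hat h(\beta)}{\beta-z}.
\end{equation}
Since $|\hat h(\beta)|\le|h|_f/\sqrt{2\beta}$, we get $|S_\beta h|_f\le(2+\sqrt{A(\beta)})\,|h|_f/(2\beta)$, a bound independent of $T$. Identity \eqref{resolvent} follows from the definition of $G_\beta$, and it implies norm continuity.

(b) On $\LL_T$, the operator $V+V^*$ has the square integrable kernel $(\psi(s)+\psi(t))/2$. Hence $\psi\in\LL_T$, and $V+V^*$ has rank at most two and trace $(1,\psi)_T=T$. Direct multiplication gives
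\[
(I+\beta V^*)R_\beta(I+\beta V)=V+V^* .
\]
So $R_\beta$ has rank at most two. Its trace and Hilbert--Schmidt norm are thus bounded in absolute value by $4\|G_\beta\|+4\beta\|G_\beta\|^2$.

Next, $G_\beta=V-\beta VG_\beta$. The operator $VG_\beta$ is of trace class, and its trace is zero because the kernels of $V^*$ and $G_\beta$ are supported on opposite sides of the diagonal. Hence $\tr(G_\beta+G_\beta^*)=T$ and $2\beta\|G_\beta\|_{\HS}^2=T-\tr R_\beta$, which is the first claim in \eqref{noise}. The others follow from
\[
\operatorname{Var}\|N^\beta\|_T^2=2\|G_\beta G_\beta^*\|_{\HS}^2\le2\|G_\beta\|^2\|G_\beta\|_{\HS}^2,\qquad\E(N^\beta,y)_T^2=\|G_\beta^*y\|_T^2 .\qedhere
\]
\end{proof}

\begin{lem}\label{l:key}
The transform $r_\beta$ of $\varrho_\beta$ belongs to $\LL$, is continuous in $\beta$, and satisfies
\[
\|r_\beta\|^2=\frac{A(\beta)-D(\beta)}{2\beta}.
\]
Let $0<\beta<\vt$ and $k=\vt-\beta$. Then $I+kG_\beta$ has inverse $I-kG_\vt$, and $w_{\vt,\beta}=r_\beta+kG_\beta r_\beta$. For every $x\in\LL$ and $w=x+kG_\beta x$,
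\begin{equation}\label{key}
\|w\|^2-(\vt^2-\beta^2)\|G_\vt w\|^2=\|x\|^2-\frac k{D(\beta)}(x,r_\beta)^2 .
\end{equation}
\end{lem}

\begin{proof}
Let $\mathcal H^2$ be the Hardy space of Laplace transforms of real functions in $L^2(\R_+)$. We view it inside $L^2(i\R,d\lambda/2\pi)$, with real inner product $[\cdot,\cdot]$. Let $\phi$ be the outer function in the right half-plane with $|\phi(i\lambda)|^2=f(\lambda)$ that is positive on $(0,\infty)$. Then $\phi(\beta)^2=D(\beta)$.

The map $h\mapsto\phi\hat h$ is an isometry of $\HH$ into $\mathcal H^2$. Its range is invariant under multiplication by $e^{-tz}$, $t\ge0$, and contains the outer function $\phi/(1+z)$. By the Beurling--Lax theorem \cite[Chapter 2]{DM}, the range is all of $\mathcal H^2$. So $\Phi(Uh)=\phi\hat h$ defines a unitary map $\Phi:\LL\to\mathcal H^2$.

The function $P_\beta=(\phi-\phi(\beta))/(\beta-z)$ lies in $\mathcal H^2$, while $1/(\beta-z)$ is orthogonal to $\mathcal H^2$. Thus $P_\beta$ is the orthogonal projection of $\phi/(\beta-z)$ on $\mathcal H^2$. It is therefore continuous in $\beta$, and by Pythagoras its squared norm is $(A(\beta)-D(\beta))/(2\beta)$.

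We check that $r_\beta:=\Phi^{-1}P_\beta$ is the transform of $\varrho_\beta$. Extend $\xi$ to negative times. Then
\begin{align*}
(U\one_{[0,t]},r_\beta)&=\Big[\phi\,\widehat{\one_{[0,t]}},\frac\phi{\beta-z}\Big]=\E\Big(\xi_t\int_{-\infty}^0e^{\beta s}d\xi_s\Big)\\
&=\frac\beta2\int_0^\infty e^{-\beta a}\big((t+a)^{2H}-t^{2H}-a^{2H}\big)\,da=\int_0^t\varrho_\beta(s)\,ds,
\end{align*}
which is \eqref{uv}. Since $S_\beta\one_{[0,t]}=\int_0^te^{-\beta(t-a)}\one_{[0,a]}\,da$, we also have
\[
(U\one_{[0,t]},G_\beta r_\beta)=\int_0^te^{-\beta(t-a)}\int_0^a\varrho_\beta(s)\,ds\,da=\int_0^t\int_0^ae^{-\beta(a-s)}\varrho_\beta(s)\,ds\,da .
\]
This gives the formula for $w_{\vt,\beta}$.

By \eqref{Shat}, for $F\in\mathcal H^2$,
\[
\Phi G_\beta^*\Phi^{-1}F=\frac{F-F(\beta)}{\beta-z}-\frac{F(\beta)}{\phi(\beta)}P_\beta .
\]
The first term is the adjoint of multiplication by $1/(z+\beta)$, and $F(\beta)=[F,1/(z+\beta)]$. Taking adjoints, we find
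\[
\Phi G_\beta x=\frac{F-\sigma}{z+\beta},\qquad\text{where }F=\Phi x,\quad\sigma=\frac{(x,r_\beta)}{\phi(\beta)}.
\]
Put $q=\frac1{2\pi}\int|F(i\lambda)|^2(\beta^2+\lambda^2)^{-1}d\lambda$. Then
\[
\|G_\beta x\|^2=q-\frac{\sigma F(\beta)}\beta+\frac{\sigma^2}{2\beta},\qquad(x,G_\beta x)=\beta q-\sigma F(\beta),
\]
and hence $2\beta\|G_\beta x\|^2-2(x,G_\beta x)=\sigma^2$.

Finally, \eqref{resolvent} gives the stated inverse and $G_\vt w=G_\beta x$. The left side of \eqref{key} therefore equals
$\|x\|^2+2k(x,G_\beta x)-2k\beta\|G_\beta x\|^2=\|x\|^2-k\sigma^2$.
\end{proof}

\begin{lem}\label{l:norm}
$\Theta$ is an increasing homeomorphism of $(0,\infty)$ onto $(\vt_H,\infty)$, and
\[
\|G_\vt\|^2=\frac1{\vt^2-\beta_*(\vt)^2}.
\]
\end{lem}

\begin{proof}
Let $0<\beta<\vt$. The infimum of the left side of \eqref{key} over $\|w\|=1$ is $1-(\vt^2-\beta^2)\|G_\vt\|^2$. The infimum of the right side over $\|x\|=1$ is
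\[
1-\frac{(\vt-\beta)(A-D)}{2\beta D}=\frac{A-D}{2\beta D}\big(\Theta(\beta)-\vt\big).
\]
The map $x\mapsto w$ is bounded with bounded inverse, so
\begin{equation}\label{sign}
\operatorname{sign}\big(1-(\vt^2-\beta^2)\|G_\vt\|^2\big)=\operatorname{sign}\big(\Theta(\beta)-\vt\big),
\end{equation}
with the convention $\operatorname{sign}0=0$.

Given $\beta_1<\beta_2$, take $\vt=\Theta(\beta_2)>\beta_2$. Then \eqref{sign} at $\beta_2$ gives $\|G_\vt\|^2=1/(\vt^2-\beta_2^2)$, and \eqref{sign} at $\beta_1$ gives $\Theta(\beta_1)<\vt$. Thus $\Theta$ is strictly increasing. It is continuous and $\Theta(\beta)>\beta$, so it maps onto $(\Theta(0+),\infty)$. The norm formula is now proved for $\vt>\Theta(0+)$.

If $\vt\le\Theta(0+)$, letting $\beta\to0$ in \eqref{sign} gives $\|G_\vt\|\le1/\vt$. Equality holds because, for every $a>0$, $e^{-at}\in\HH$ is an eigenvector of $S_\vt$ with eigenvalue $1/(\vt+a)$.

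It remains to show that $\Theta(0+)=\vt_H$. Let $\zeta$ be a standard Cauchy variable and $\alpha=1-2H$. Write $\mu(\beta)=\log(A(\beta)/D(\beta))$, so that $\Theta(\beta)=\beta\coth(\mu(\beta)/2)$.

Suppose $H>1/2$. Then $A/D$ is the ratio of the arithmetic and geometric means of $\beta^{-\alpha}+c_H|\zeta|^\alpha$. As $\beta\to0$ it tends to $\E|\zeta|^\alpha=1/\sin\pi H>1$, because $\E\log|\zeta|=0$. Hence $\Theta(0+)=0$.

Suppose $H<1/2$. Put $Y=c_H|\beta\zeta|^\alpha$ and $\ell(y)=y-\log(1+y)$, so that $0\le\ell(y)\le y^2/2$ for $y\ge0$. As $\beta\to0$,
\[
\mu(\beta)=\E\,\ell(Y)-\ell(\E Y)\to0,\qquad\Theta(\beta)\sim\frac{2\beta}{\mu(\beta)}.
\]
If $\alpha<1/2$, dominated convergence gives $\mu(\beta)/\beta^{2\alpha}\to\frac12c_H^2\operatorname{Var}|\zeta|^\alpha>0$, so $\Theta(0+)=0$. If $\alpha\ge1/2$, then $\ell(\E Y)/\beta=O(\beta^{2\alpha-1})$, and by monotone convergence
\[
\frac{\E\,\ell(Y)}\beta=\frac2\pi\int_0^\infty\frac{\ell(c_H\lambda^\alpha)}{\beta^2+\lambda^2}\,d\lambda\ \longrightarrow\ \frac2\pi\int_0^\infty\frac{\ell(c_H\lambda^\alpha)}{\lambda^2}\,d\lambda .
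\]
For $\alpha=1/2$ this limit is infinite, so again $\Theta(0+)=0$. For $\alpha>1/2$, that is $H<1/4$, integrate by parts and substitute $y=c_H\lambda^\alpha$. The limit becomes
\[
\frac{2c_H^{1/\alpha}}\pi\int_0^\infty\frac{y^{1-1/\alpha}}{1+y}\,dy=\frac{2c_H^{1/\alpha}}{\sin\big(\pi(1/\alpha-1)\big)}=\frac2{\vt_H}.
\]
Thus $\mu(\beta)/\beta\to2/\vt_H$ and $\Theta(0+)=\vt_H$.
\end{proof}

\begin{lem}\label{l:mom}
Let $p\in\R$ and let $\K\subset(0,\infty)$ be compact. For large $T$, $\E_\vt(\|Q\|_T^2/T)^p$ is bounded uniformly in $T$, in $\vt\in\K$, and in all designs with $\|v\|_T^2\le\gamma T$ on every path.
\end{lem}

\begin{proof}
For $p\ge0$, use $\|Q\|_T\le\|N^\vt\|_T+\|G_\vt\|\sqrt{\gamma T}$, together with \eqref{noise} and the equivalence of Gaussian moments.

For $p<0$ we prove a small ball estimate. Let $n=\lfloor T\rfloor\ge1$ and fix a nonzero $\omega\in C_c^\infty(0,1)$. Let $y$ be in the span of the translates $\omega(\cdot-j)$, $0\le j<n$. Then $h=\vt y-y'$ belongs to $\HH_T$ and $S_\vt h=y$. The translates have disjoint supports and $\lambda^2f(\lambda)\le C(1+\lambda^4)$, so
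\[
|y'|_f^2\le C\big(\|y\|_{L^2}^2+\|y''\|_{L^2}^2\big)\le C'\|y\|_{L^2}^2\le C'|y|_f^2 .
\]
Hence $|S_\vt h|_f^2\ge c\,|h|_f^2$ on an $n$-dimensional subspace of $\HH_T$, with $c>0$ independent of $T$ and $\vt\in\K$. By the min-max principle, the covariance operator $G_\vt G_\vt^*$ of $N^\vt$ on $\LL_T$ has $n$ eigenvalues that are at least $c$. The Chernoff bound $\Pro(\chi_n^2\le sn)\le(es)^{n/2}$ then gives
\[
\Pro(\|N^\vt\|_T^2\le\delta T)\le(2e\delta/c)^{n/2},\qquad\delta>0 .
\]

Without input, $Q=N^\vt$. The law of $Z$ under the design $v$ has density $\exp(\int_0^Tv\,dM-\frac12\|v\|_T^2)$ with respect to the law without input, and this density has second moment at most $e^{\gamma T}$. Since $Q$ is the same functional of $Z$ under both laws, the Cauchy--Schwarz inequality yields
\[
\Pro_\vt(\|Q\|_T^2\le\delta T)\le e^{\gamma T/2}(2e\delta/c)^{n/4}\le(C_1\delta)^{n/4},
\]
with $C_1$ depending only on $\gamma$ and $c$. Integrating this bound gives $\E_\vt(\|Q\|_T^2/T)^p\le2C_1^{|p|}$ as soon as $n\ge8|p|$.
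\end{proof}

\end{document}
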